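# The cost of high confidence levels in risk-averse PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard sampling methods for minimizing the Conditional Value-at-Risk (CVaR) at level $\beta$ need a number of model evaluations proportional to $1/(1-\beta)$. Importance sampling guided by a reduced-order model is meant to avoid this factor. We determine how much can be saved for linear state equations that depend affinely on $N$ independent bounded parameters, assuming uniform ellipticity but no decay of the parameters' influence. Let $\varepsilon$ be the accuracy, $\lambda=\log(1/\varepsilon)$ and $k=\min\{N,\log\frac1{1-\beta}\}$. We give an importance sampling algorithm that uses $(2+k/\lambda)^{O(\lambda)}$ full-order operations, including those spent on its reduced models. At fixed accuracy, this is polylogarithmic in $1/(1-\beta)$, uniformly in $N$. For $k\ge\lambda$, we prove that $(2+k/\lambda)^{\Omega(\lambda)}$ operations are necessary for every randomized algorithm, whatever form of model reduction it employs.

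## 1. Introduction

This paper is concerned with the cost of solving

$$\min_{z\in\mathcal C}\ \big\{F(z):=\mathrm{CVaR}_\beta[f(z,\xi)]\big\}.\tag{1}$$

The control $z$ ranges over a closed convex subset $\mathcal C$ of a Hilbert space $\mathcal Z$, and $\xi$ is a random vector with law $\rho$ on $\Gamma=[-1,1]^N$. Each evaluation of $f$ requires the solution of a state equation, typically a PDE with random coefficients. The objective averages $f(z,\cdot)$ over the worst fraction $1-\beta$ of the outcomes, called the *risk region*.

A sample from $\rho$ falls in the risk region with probability $1-\beta$. For general convex Lipschitz losses, order $(1-\beta)^{-1}\varepsilon^{-2}$ samples are needed to reach accuracy $\varepsilon$ [2]. Pieraccini and Vanzan [1], building on [3], proposed to locate the risk region of each iterate with a reduced-order model (ROM), and to spend full-order solves only there. They analyze the convergence of this scheme and observe large savings on problems with two random parameters. Their analysis takes the ROM as given. They also ask whether the biasing distribution could instead be learned from full-order evaluations.

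What such a strategy can achieve depends on the cost of a model that is reliable on events of probability $1-\beta$. We therefore ask how many full-order operations are needed to solve (1) when the construction of all reduced models is included in the count.

### 1.1. Contributions and related works

Throughout, we write

$$\lambda:=\log\frac1\varepsilon,\qquad k:=\min\Big\{N,\log\frac1{1-\beta}\Big\},\qquad p:=2+\frac k\lambda .$$

Let $n(\varepsilon,\beta,N)$ be the number of full-order operations needed for the affine-parametric problems of Section 2. Our main result is

$$p^{\,c\lambda}\ \le\ n(\varepsilon,\beta,N)\ \le\ p^{\,C\lambda},\tag{2}$$

where $c,C>0$ depend only on the ellipticity constant. The upper bound (Theorem 4) holds for all $\beta\in[0,1]$, all $N$ and all product laws. The lower bound (Theorem 10) holds for small $\varepsilon$ and $k\ge\lambda$. In the remaining range $k<\lambda$, the upper bound is polynomial in $1/\varepsilon$.

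Thus, at fixed accuracy, the factor $1/(1-\beta)$ can be replaced by a power of its logarithm, in any dimension. That power must grow like $\log(1/\varepsilon)$, so no algorithm has a cost polynomial in both $1/\varepsilon$ and $\log\frac1{1-\beta}$. In the range of (2), and up to a fixed power, CVaR minimization costs as much as worst-case optimization over $k$ parameters. We also answer the question of [1]: biasing distributions learned from values of $f$ alone attain the upper bound up to a factor $\log(2N)$ (Theorem 5).

Other adaptive biasing strategies for risk-averse optimization are studied in [4, 5, 6], and reduced bases are used for this purpose in [7]. The classical dimension-independent rates for parametric PDEs rest on decay assumptions [8, 9]. Without decay, the closest tools are learning bounds for polynomials of degree $D$ on $\{\pm1\}^N$, whose cost scales like $\delta^{-O(D)}\log N$ for accuracy $\delta$ [10, 11]. Combined with hypercontractivity, they lead to an exponent of order $\lambda^2$ in (2), for that particular law.

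Some of our arguments have precedents. The complex variables of Section 3.1 play the role of $G+\mathrm iG'$ in Gaussian Wick calculus [12], and expansions around random base points appear in [9, Theorem 3.1]. The lower bound is set in the matrix-vector query model, as in [13]. Its products of random rotations and signs resemble those of [14]. The idea of splitting such a product into two halves that mix separately comes from the analysis of iterated ciphers [15].

Section 2 describes the problem class and the cost model. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound.

## 2. Problem setting

### 2.1. Conditional Value-at-Risk

For $\beta<1$, let $\mathcal R_\beta$ be the set of probability measures $\tilde\rho\le\rho/(1-\beta)$. Let $\mathcal R_1$ consist of all probability measures on the support of $\rho$. For a continuous function $X$ on $\Gamma$, we use the dual representation [16]

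$$\mathrm{CVaR}_\beta[X]=\max_{\tilde\rho\in\mathcal R_\beta}\mathbb E_{\tilde\rho}[X].\tag{3}$$

For $\beta<1$, a maximizer is $\rho$ conditioned on the risk region of $X$, after splitting a possible atom at the quantile. For $\beta=1$, (3) is the worst-case value. Hölder's inequality gives

$$\mathrm{CVaR}_\beta[|X|]\le(1-\beta)^{-1/p}\|X\|_{L^p_\rho},\qquad\beta<1.\tag{4}$$

### 2.2. The state equation and the cost model

Let $V$ be a real separable Hilbert space. We consider

$$(I-K(\xi))\,y(z,\xi)=b+Bz,\qquad K(\xi)=\sum_{j=1}^N\xi_jK_j,\qquad f(z,\xi)=\frac12\|Hy(z,\xi)\|^2+\frac\nu2\|z\|^2,\tag{5}$$

where $b\in V$, and $K_j$, $B$ and the observation operator $H$ are bounded linear operators between Hilbert spaces.

**Assumption 1.** The parameters $\xi_j$ are independent. There is $\theta\in(0,1)$ such that $\|K(\xi)\|\le\theta$ on $\Gamma$. We normalize $\|b\|,\|B\|,\|H\|\le1$ and $\nu\in[0,1]$, and $\mathcal C$ lies in the unit ball.

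The main example is the diffusion equation with coefficient $\kappa_0+\sum_j\xi_j\psi_j$, for which

$$(v,w)=\int\kappa_0\nabla v\cdot\nabla w,\qquad (K_jv,w)=-\int\psi_j\nabla v\cdot\nabla w .$$

The bound on $K$ then follows from the uniform ellipticity condition $\sum_j|\psi_j|\le\theta\kappa_0$. After rescaling, both test problems of [1] have this form.

A *full-order operation* is any of the following, with $\xi\in\Gamma$ and $v,w\in V$ chosen freely:

1. a state or adjoint solve, $(I-K(\xi))^{-1}v$ or $(I-K(\xi)^*)^{-1}v$;
2. an application of $K(\xi)$, $B$, $H$, or one of their adjoints;
3. the evaluation of the vector $\big((K_jv,w)\big)_{j=1}^N$.

These operations cover the computation of snapshots, residuals, sensitivities and projected matrices. All other work is not counted. In particular, as in the budget of PDE solves in [1], there is no charge for evaluating a reduced model or for sampling its risk region.

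An algorithm knows the spaces and $\rho,\theta,\nu,b,\mathcal C$, and accesses the operators through these operations. We define $n(\varepsilon,\beta,N)$ as the smallest budget with which a randomized algorithm returns, for every problem satisfying Assumption 1, a point $z\in\mathcal C$ with $F(z)\le\min_{\mathcal C}F+\varepsilon$ with probability at least $2/3$.

### 2.3. Challenges associated to high confidence levels

Assumption 1 does not imply that a good reduced basis exists. Consider $-(\kappa y')'=0$ on $(0,1)$ with $y(0)=0$ and $(\kappa y')(1)=1$. Let $\kappa=1+\theta\xi_j$ on the $j$th of $N$ equal cells, with $\xi$ uniform. Since $y'=1/\kappa$, the covariance of $y$ in $V$ has $N$ eigenvalues equal to $v_0/N$, where $v_0=\mathrm{Var}[(1+\theta\xi_1)^{-1}]$. The mean squared distance from $y$ to any space of dimension $r$ is therefore at least $v_0(1-r/N)$.

We will consequently approximate $f$ without approximating the state. Moreover, mean-square accuracy alone is not enough, since converting it into a CVaR bound loses the factor $(1-\beta)^{-1/2}$. We need control of high moments of the error.

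## 3. An importance sampling algorithm for high confidence levels

Our ROM is an average of Galerkin models, each built around a random base point and evaluated at complex parameters. Products of vectors are taken componentwise.

For a polynomial $g(\zeta)=\sum_\mu c_\mu\zeta^\mu$, we put $\|g\|_{\mathbb T}^2=\sum_\mu|c_\mu|^2$. This equals $\mathbb E|g(\zeta)|^2$ for $\zeta$ uniform on the torus $\mathbb T^N=\{\zeta\in\mathbb C^N:|\zeta_j|=1\}$.

### 3.1. Sampling in the complex domain

After changing the signs of some $\xi_j$ and $K_j$, we may assume $\mathbb E\xi_j\ge0$. Then $a_{j,t}:=\mathbb E(1+\xi_j)^t\ge1$ for all integers $t\ge0$. Let $\omega_j=3e^{\mathrm i\varphi_j}$, where the angles are independent with densities

$$\frac1{2\pi}\Big(1+2\sum_{t\ge1}\frac{\cos t\varphi}{3^ta_{j,t}}\Big)\ \ge\ 0 .$$

By construction, $\mathbb E\omega_j^t=1/a_{j,t}$. Take $\xi,\eta\sim\rho$, with $\xi,\eta,\omega$ independent, and define

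$$X:=\omega(1+\xi)-1,\qquad x_\eta(\zeta):=(1+\eta)(1+\zeta)-1 .$$

We have $\|X\|_\infty\le7$ and $\|x_\eta(X)\|_\infty\le13$, while $\|x_\eta(\zeta)\|_\infty\le3$ on $\mathbb T^N$.

**Lemma 1.** *For every polynomial $g$ of total degree at most $D$,*

$$g(\xi)=\mathbb E_{\eta,\omega}\big[g(x_\eta(X))\big]\quad\text{for all }\xi\in\Gamma,\tag{6}$$

$$\big(\mathbb E_{\xi,\omega}|g(X)|^p\big)^{1/p}\le(20\sqrt p)^D\|g\|_{\mathbb T}.\tag{7}$$

*Proof.* Since $1+x_\eta(X)=\omega(1+\eta)(1+\xi)$, identity (6) holds for the basis polynomials $\prod_j(1+\xi_j)^{\mu_j}$, and hence for $g$.

Similarly, $\mathbb E(1+X_j)^t=1$ for all $t$, so $\mathbb EX_j^t=0$ for $t\ge1$. Let $X'$ be an independent copy of $X$. For $J\subset\{1,\dots,N\}$, set

$$\Delta_J=\sum_{\operatorname{supp}\mu=J}c_\mu\prod_{j\in J}\big(X_j^{\mu_j}-(X_j')^{\mu_j}\big).$$

Then $g(X)=\mathbb E[\sum_J\Delta_J\mid X]$. Exchanging $X_j$ and $X_j'$ changes the sign of those $\Delta_J$ with $j\in J$. Hence $\sum_J\Delta_J$ has the law of $\sum_J\Delta_J\prod_{j\in J}s_j$, with independent random signs $s_j$.

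Bonami's inequality [17, Theorem 9.21] bounds the $L^p$ norm of a multilinear polynomial of degree $D$ in random signs by $(p-1)^{D/2}$ times its $L^2$ norm. It extends to complex coefficients by separating real and imaginary parts. Each $\Delta_J$ has at most $\binom D{|J|}\le2^D$ terms, so

$$\sum_J|\Delta_J|^2\le2^D\,14^{2D}\|g\|_{\mathbb T}^2 .$$

Jensen's inequality and $14\sqrt2<20$ give (7). ∎

### 3.2. Construction of the ROM

Fix $z\in\mathcal C$ and integers $D,r\ge1$, and put $b_z=b+Bz$, so that $\|b_z\|\le2$. We work in the complexification of $V$, where $\|K(x)\|\le2\|x\|_\infty$ for $x\in\mathbb C^N$. Let $[v,w]$ be the complex *bilinear* extension of $(Hv,Hw)$. For an orthogonal projector $\Pi$, define the polynomial

$$q_\Pi(x):=\frac12\sum_{t+t'\le D}\big[(\Pi K(x))^tb_z,\ (\Pi K(x))^{t'}b_z\big],\qquad q:=q_I .$$

The Neumann series shows that

$$\sup_{\xi\in\Gamma}\Big|f(z,\xi)-\frac\nu2\|z\|^2-q(\xi)\Big|\le2\sum_{t>D}(t+1)\theta^t.\tag{8}$$

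Given a base point $\eta\in\Gamma$, put $w_t(\zeta)=K(x_\eta(\zeta))^tb_z$. Draw $\zeta^1,\dots,\zeta^r$ independently and uniformly from $\mathbb T^N$. Let $\Pi$ project onto the span of the snapshots $w_t(\zeta^i)$, for $0\le t\le D$ and $1\le i\le r$. This space has dimension at most $Dr+1$.

**Lemma 2.** *For every $\eta\in\Gamma$, we have $\mathbb E\|(q-q_\Pi)\circ x_\eta\|_{\mathbb T}\le2\cdot26^Dr^{-1/4}$.*

*Proof.* Apply the identity

$$K^tb_z-(\Pi K)^tb_z=\sum_{i=1}^t(\Pi K)^{t-i}(I-\Pi)K^ib_z$$

to each argument of $[\cdot,\cdot]$ in turn. This writes $2(q-q_\Pi)\circ x_\eta$ as a sum of $\sum_{t\le D}t(t+1)\le3^D$ terms of the form $v(\zeta)(I-\Pi)w_t(\zeta)$. Here $v$ is a polynomial of degree at most $D-t$ whose values are linear functionals. On $\mathbb T^N$, we have $\|v\|\le2\cdot6^{D-t}$ and $\|w_t\|\le2\cdot6^t$, whatever $\Pi$ is.

A multi-index of degree at most $D$ is a sum of two multi-indices in at most $2^D$ ways. Applying the Cauchy–Schwarz inequality to the coefficients, and then Parseval's identity, gives

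$$\|v(I-\Pi)w_t\|_{\mathbb T}^2\le2^D\,\mathbb E_{\zeta,\zeta'}|v(\zeta')(I-\Pi)w_t(\zeta)|^2\le2^D\sup\|v\|^2\,\|(I-\Pi)\Sigma(I-\Pi)\|,$$

where $\zeta,\zeta'$ are independent and uniform, and $\Sigma=\mathbb E[w_t(\zeta)w_t(\zeta)^*]$.

The empirical operator $\widehat\Sigma=\frac1r\sum_iw_t(\zeta^i)w_t(\zeta^i)^*$ satisfies $(I-\Pi)\widehat\Sigma=0$. The last norm is therefore at most the Hilbert–Schmidt norm of $\Sigma-\widehat\Sigma$, whose expectation is at most $r^{-1/2}\sup\|w_t\|^2$. Each term thus has expected norm at most $4(6\sqrt2)^Dr^{-1/4}$. The claim follows from $18\sqrt2<26$. ∎

Now draw $r$ independent triples $(\eta^i,\Pi^i,\omega^i)$. Here $\eta^i\sim\rho$, the projector $\Pi^i$ is built around $\eta^i$ as above, and $\omega^i$ is independent of both. Our ROM is

$$f_r(z,\xi):=\frac\nu2\|z\|^2+\frac1r\sum_{i=1}^r\operatorname{Re}\,q_{\Pi^i}\big(\omega^i(1+\eta^i)(1+\xi)-1\big).\tag{9}$$

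**Proposition 3.** *The model (9) is built with $O(D^2r^3)$ full-order operations, and*

$$\mathbb E\,\Big\|f_r(z,\cdot)-\frac\nu2\|z\|^2-q\Big\|_{L^p_\rho}\le6\,(520\sqrt p)^Dr^{-1/4}.$$

*Proof.* Each of the $r$ spaces needs $O(Dr)$ operations for its snapshots and $O(D^2r^2)$ for its projected matrices. Complex operations reduce to real ones by linearity.

By (7) and Lemma 2, replacing every $q_{\Pi^i}$ by $q$ in (9) changes it by at most $2(520\sqrt p)^Dr^{-1/4}$ in expected $L^p_\rho$ norm. After this replacement, and for fixed $\xi$, the summands are independent and have mean $q(\xi)$ by (6). They are bounded by $2\sum_{t\le D}(t+1)26^t\le2\cdot53^D$. By symmetrization and Khintchine's inequality, their average differs from $q(\xi)$ by at most $4\cdot53^D\sqrt{p/r}$ in $L^p$. Integrating over $\xi$ and adding the two bounds proves the estimate. ∎

### 3.3. The algorithm

As in [1], the ROM is rebuilt at each iterate and serves only to decide where the full-order gradient is sampled. We do not reweight that sample, and we need no a-posteriori error bound.

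Let $\mathcal P$ be the projection onto $\mathcal C$. Put $G=1+2(1-\theta)^{-2}$, which bounds the norm of the gradient $\nabla f$ with respect to $z$ on $\mathcal C\times\Gamma$.

**Algorithm 1.** Given $z_0\in\mathcal C$ and integers $D,r,T$, set $\alpha=2/(G\sqrt T)$. For $i=0,\dots,T-1$:

1. If $k<N$, build $\hat f_i=f_r(z_i,\cdot)$ by (9). If $k=N$, compute $\hat f_i=\frac\nu2\|z_i\|^2+q$ exactly.
2. Let $\tilde\rho_i\in\mathcal R_\beta$ attain the maximum in (3) for $\hat f_i$.
3. Draw $\xi^i\sim\tilde\rho_i$ and set $z_{i+1}=\mathcal P(z_i-\alpha\nabla f(z_i,\xi^i))$.

Return $\bar z=\frac1T\sum_{i<T}z_i$.

### 3.4. Convergence analysis

**Theorem 4.** *Let Assumption 1 hold, and let $0<\varepsilon\le1/e$ and $\beta\in[0,1]$. For suitable $D,r,T$, Algorithm 1 uses at most $p^{C\lambda}$ full-order operations, where $C$ depends only on $\theta$, and*

$$\mathbb EF(\bar z)-\min_{\mathcal C}F\le\varepsilon/3 .$$

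*In particular, $n(\varepsilon,\beta,N)\le p^{C\lambda}$.*

*Proof.* Let $z^\star$ be a minimizer, and put $e_i=\mathrm{CVaR}_\beta[|f(z_i,\cdot)-\hat f_i|]$. By (3) and the choice of $\tilde\rho_i$,

$$\mathbb E_{\tilde\rho_i}f(z_i,\cdot)\ge\mathrm{CVaR}_\beta[\hat f_i]-e_i\ge F(z_i)-2e_i,\qquad\mathbb E_{\tilde\rho_i}f(z^\star,\cdot)\le F(z^\star).$$

Convexity of $f$ in $z$ then gives

$$F(z_i)-F(z^\star)\le\mathbb E_{\tilde\rho_i}\big(\nabla f(z_i,\cdot),z_i-z^\star\big)+2e_i .$$

Moreover,

$$2\alpha\big(\nabla f(z_i,\xi^i),z_i-z^\star\big)\le\|z_i-z^\star\|^2-\|z_{i+1}-z^\star\|^2+\alpha^2G^2 .$$

Summing over $i$ and using the convexity of $F$, we obtain

$$\mathbb EF(\bar z)-F(z^\star)\le\frac{2G}{\sqrt T}+2\max_i\mathbb Ee_i.\tag{10}$$

Take $T=\lceil(12G/\varepsilon)^2\rceil$. Choose $D\ge\lambda$ with $D=O_\theta(\lambda)$ so that the right side of (8) is at most $\varepsilon/24$. It remains to ensure $\mathbb Ee_i\le\varepsilon/12$.

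If $k<N$, then $(1-\beta)^{-1/p}=e^{k/p}\le1/\varepsilon$. By (4), (8) and Proposition 3, it suffices to take

$$r=\big\lceil144\,\varepsilon^{-2}(520\sqrt p)^D\big\rceil^4 .$$

If $k=N$, then $e_i\le\varepsilon/24$ by (8). The Taylor coefficients of the state satisfy $y_0=b_z$ and $y_\mu=\sum_{j:\mu_j>0}K_jy_{\mu-\mathbf e_j}$. Hence $q$ is computed with $O\big(N\binom{N+D}D\big)=O\big(p\lambda(ep)^D\big)$ operations.

Since $p\ge2$ and $\lambda\ge1$, the total cost is at most $p^{C\lambda}$ in both cases. Markov's inequality gives the last assertion. ∎

### 3.5. Learning the biasing distribution from full-order evaluations

Lemma 2 shows that small Galerkin models exist. They can also be fitted by regression, with no access to the state or to the operators.

**Theorem 5.** *The accuracy in Theorem 4 can be reached using only $p^{C\lambda}\log(2N)$ evaluations of $f$ and $\nabla f$ at points of $\mathcal C\times\Gamma$, with a possibly larger $C=C(\theta)$.*

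*Proof.* By (10), it suffices to implement Step 1 from values of $f$. Fix $z$ and keep the same $D$. If $k=N$, forward differences on $\binom{N+D}D$ points near the origin recover $q$ to any prescribed accuracy. The step size can be fixed in advance, because $f(z,\cdot)$ is holomorphic and uniformly bounded in a fixed complex neighborhood of the origin.

Suppose $k<N$. For $\|x\|_\infty\le3$, the number $q(x)+\frac\nu2\|z\|^2$ is the value at $(1,\mathrm i)$ of the degree-$D$ Taylor polynomial of

$$(t_1,t_2)\mapsto f(z,t_1\operatorname{Re}x+t_2\operatorname{Im}x).$$

It is likewise recovered from $(D+1)^2$ values. The error is arbitrarily small and adds an arbitrarily small term to (11) below, so we treat these values as exact.

Put $h=Dr+1$. Let $\mathcal G$ be the compact set of polynomials

$$\zeta\mapsto\frac12\sum_{t+t'\le D}\big(\widehat K(\zeta)^t\hat b\big)^{\!\top}\widehat Q\,\widehat K(\zeta)^{t'}\hat b,$$

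where $\hat b\in\mathbb C^h$ has norm at most $2$, $\|\widehat Q\|\le1$, and $\widehat K$ is affine with $\|\widehat K\|\le6$ on $\mathbb T^N$. It contains every $q_\Pi\circ x_\eta$ of Lemma 2. Averaging that lemma over $\eta$ shows that $\bar q:=\mathbb E_\eta[q\circ x_\eta]$ lies within $2\cdot26^Dr^{-1/4}$ of $\operatorname{conv}\mathcal G$.

Draw $n$ independent pairs $(\eta^i,\zeta^i)$ from the product of $\rho$ and the uniform law on $\mathbb T^N$. Let $\hat g\in\operatorname{conv}\mathcal G$ minimize $\sum_i|g(\zeta^i)-q(x_{\eta^i}(\zeta^i))|^2$. The regression function is $\bar q$, and all labels and members of $\mathcal G$ are bounded by $2\cdot13^D$. By symmetrization and contraction [18, Chapter 26], the expected excess risk is at most $O(13^D)$ times the sum of the Rademacher averages of $\operatorname{Re}\mathcal G$ and $\operatorname{Im}\mathcal G$.

To bound these averages, note that $g(\zeta)$ is an $e^{O(D)}$-Lipschitz function of the $O(h^2)$ real coordinates of $(\widehat K(\zeta),\widehat Q,\hat b)$. Each coordinate is a linear form in $(1,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ with coefficients of $\ell^1$ norm at most $12$. Such forms have Rademacher average at most $12\sqrt{2\log(4N+2)/n}$ [18, Lemma 26.11]. By Maurer's inequality [19, Corollary 4], an $L$-Lipschitz function of several classes has Rademacher average at most $\sqrt2L$ times the sum of theirs. Therefore

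$$\mathbb E\|\hat g-\bar q\|_{\mathbb T}^2\le e^{O(D)}\Big(r^{-1/2}+h^2\sqrt{\log(2N)/n}\Big).\tag{11}$$

Set $\hat f(\xi)=\frac\nu2\|z\|^2+\operatorname{Re}\mathbb E_\omega\hat g(X)$. By (6), $q(\xi)=\mathbb E_\omega\bar q(X)$. Hence (4), (7) and (8) give

$$\mathrm{CVaR}_\beta[|f(z,\cdot)-\hat f|]\le\frac\varepsilon{24}+\varepsilon^{-1}(20\sqrt p)^D\|\hat g-\bar q\|_{\mathbb T}.$$

Choosing first $r=p^{O_\theta(\lambda)}$ and then $n=p^{O_\theta(\lambda)}\log(2N)$ makes the expectation at most $\varepsilon/12$. ∎

## 4. A lower bound for all algorithms

We construct two random problems with different minimizers. In the first, a certain output is small on all of $\Gamma$. In the second, it is large near one hidden vertex. We then show that full-order operations cannot distinguish them.

### 4.1. A family of hard problems

Let $\rho$ be uniform, $\mathcal Z=\mathbb R$ and $\mathcal C=[0,1]$. Fix integers $l\ge8$ and $m\ge48^2$, and put

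$$d=48l,\qquad M=m^l,\qquad\gamma=\theta^d2^{-l}/16 .$$

We assume $md\le N$ and use only $md$ parameters, denoted $\xi_{t,j}$ for $1\le t\le d$ and $1\le j\le m$. Split the coordinates of $\mathbb R^M$ into $m$ equal blocks, with projectors $E_1,\dots,E_m$. Fix a unit vector $\mathbf e\in\mathbb R^M$. For orthogonal matrices $W=(W_1,\dots,W_d)$, define

$$S_t(\xi)=\sum_{j=1}^m\xi_{t,j}E_j,\qquad g_W(\xi)=\mathbf e^\top W_dS_d(\xi)\cdots W_1S_1(\xi)\,\mathbf e .$$

The state is $y=(y_*,y_0,\dots,y_d)\in\mathbb R\times(\mathbb R^M)^{d+1}$. We set $(K(\xi)y)_t=\theta W_tS_t(\xi)y_{t-1}$ for $1\le t\le d$, with the other components equal to zero, and

$$b=(1,0,\dots,0),\qquad Bz=(0,z\mathbf e,0,\dots,0),\qquad Hy=\tfrac12(y_*-\gamma\,\mathbf e^\top y_0+\mathbf e^\top y_d).$$

Assumption 1 holds, and

$$f(z,\xi)=\frac18\Big(1+z\big(\theta^dg_W(\xi)-\gamma\big)\Big)^2+\frac\nu2z^2.\tag{12}$$

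Call a product $W_tv$ a *forward query*, and a product $W_t^\top v$ a *backward query*. Every full-order operation can be simulated with $d$ queries. Solves are done by substitution, and $(K_{t,j}v,w)=\theta(E_jv_{t-1},W_t^\top w_t)$.

Under $\mathbb P_0$, let the $W_t$ be independent and Haar distributed. For $\sigma\in\{\pm1\}^{md}$, the variable $g_W(\sigma)$ then has the law of the first coordinate $u_1$ of a uniform unit vector in $\mathbb R^M$. Define $\mathbb P_\sigma$ by

$$\frac{d\mathbb P_\sigma}{d\mathbb P_0}=\frac{e^{Mg_W(\sigma)}}{Z},\qquad Z=\mathbb Ee^{Mu_1}.$$

We write $U_t=W_tS_t(\sigma)$. Terms $o(1)$ tend to zero as $l\to\infty$, uniformly in $m$ and $\sigma$.

**Lemma 6.** *Suppose $1-\beta\le\frac12\,200^{-md}$ and $\varepsilon\le\gamma^2/2048$. With probability $1-o(1)$, every $\varepsilon$-optimal control satisfies $z>\gamma/128$ under $\mathbb P_0$, and $z<\gamma/128$ under $\mathbb P_\sigma$.*

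*Proof.* The function $g_W$ is multilinear, so its modulus is largest at a vertex. Since $\mathbb P(|u_1|>s)\le2e^{-Ms^2/2}$, a union bound gives

$$\sup_\Gamma|g_W|\le2\sqrt{md/M}\le2^{-l}/32$$

with $\mathbb P_0$-probability $1-o(1)$. On this event $|\theta^dg_W|\le\gamma/2$, and (12) yields

$$\frac18-\frac38\gamma z\le F(z)\le\frac18-\frac18\gamma z+z^2 .$$

At $z=\gamma/16$, the upper bound equals $\frac18-\gamma^2/256$. The lower bound then forces every $\varepsilon$-optimal control to satisfy $z\ge7\gamma/768>\gamma/128$.

Now consider $\mathbb P_\sigma$. The density of $u_1$ is proportional to $(1-s^2)^{(M-3)/2}$. Integrating over $[0.5,0.51]$ gives $Z\ge e^{M/3}$ for large $M$. Thus $\mathbb P_\sigma(g_W(\sigma)<1/4)\le e^{-M/12}$.

Condition on the path $x_0=\mathbf e$, $x_t=U_tx_{t-1}$, and suppose $g_W(\sigma)=\mathbf e^\top x_d\ge1/4$. The density of $\mathbb P_\sigma$ depends only on this path. Hence $U_t=x_tx_{t-1}^\top+R_t$, where the $R_t$ are independent Haar isometries from $x_{t-1}^\perp$ to $x_t^\perp$. In particular, $\mathbb E(w,R_tv)^2\le1/(M-1)$ for $\|v\|,\|w\|\le1$.

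Take $\xi=\sigma\tau$ with $\tau\in[0.99,1]^{md}$, so that $W_tS_t(\xi)=U_tS_t(\tau)$. Deleting the $R_t$ one at a time changes $g_W(\xi)$ by at most $d/\sqrt{M-1}=o(2^{-l})$ in $L^1$. What remains is

$$g_W(\sigma)\prod_{t=1}^d\big(x_{t-1},S_t(\tau)x_{t-1}\big)\ge\tfrac14\,0.99^{48l}\ge\tfrac14\,2^{-l}.$$

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ we have $\theta^dg_W(\sigma\tau)\ge2\gamma$ for at least half of these $\tau$. The corresponding parameters have $\rho$-measure at least $\frac12200^{-md}\ge1-\beta$. Therefore $F(z)\ge\frac18+\frac14\gamma z$. Since $F(0)=\frac18$, an $\varepsilon$-optimal control satisfies $z\le\gamma/512$. ∎

### 4.2. The hidden risk region cannot be detected

Fix a deterministic adaptive procedure making $n\le M^{1/4}$ queries, and work under $\mathbb P_0$. Its *transcript* is the list of queries and answers.

At any time, $W_t$ is known on a subspace and $W_t^\top$ is known on its image. By linearity, we may assume that every query is a unit vector orthogonal to the relevant known subspace. Let $\widehat W_t$ be the known part of $W_t$, extended by zero. It is a partial isometry of rank at most $n$. The invariance of Haar measure gives two facts, by induction on the queries:

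- Given the transcript, the $W_t$ are independent, and $W_t-\widehat W_t$ is a Haar isometry from $\ker\widehat W_t$ to $(\operatorname{ran}\widehat W_t)^\perp$.
- Given the past, each answer is uniform on the unit sphere of a subspace of dimension at least $M-n\ge M/2$.

Let $\sigma$ be uniform and independent of the transcript, and put $\widehat U_t=\widehat W_tS_t(\sigma)$. Averages over $\sigma$ are denoted by $\mathrm{Av}_\sigma$. Divide the $d$ layers into six consecutive groups of length $L=8l$. The first lemma says that, for typical $\sigma$, almost nothing passes through a whole group along known directions.

**Lemma 7.** *Outside a set of transcripts of probability at most $8M^{-1/4}$, the product $P=\widehat U_{t+L}\cdots\widehat U_{t+1}$ over each group satisfies $\mathrm{Av}_\sigma\|P\|_F^2\le1/M$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Let $a_1,\dots,a_n$ be the answers, and let $G^j$ be the matrix with entries $(a_i,E_ja_{i'})$. For $i<i'$, we have $\sum_j\mathbb E(G^j_{ii'})^2\le2/M$.

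A uniform unit vector $u$ in dimension $h$ satisfies $\mathbb E\,u^\top Au=\operatorname{tr}A/h$ and $\mathrm{Var}(u^\top Au)\le2\|A\|_F^2/h^2$. Given the past, $G^j_{ii}$ therefore has mean at most $2/m$ and variance at most $8/(mM)$. If $\bar G^j$ is the diagonal matrix of these conditional means, then

$$\sum_j\mathbb E\|G^j-\bar G^j\|_F^2\le8n^2/M .$$

Hence $\|G^j\|\le3/m$ for all $j$, except with probability at most $8m^2n^2/M\le8M^{-1/4}$.

Fix such a transcript. Write $\widehat W_t=W_t^++W_t^-$, where the two terms collect the rank-one contributions of the forward and of the backward queries. Both have norm at most one. Principal submatrices of $G^j$ give

$$\|E_jW_t^+\|^2\le3/m,\qquad\|W_t^-E_j\|^2\le3/m .$$

The map $\mathcal D(A):=\mathrm{Av}_\sigma\,S_t(\sigma)AS_t(\sigma)=\sum_jE_jAE_j$ is an orthogonal projection for the Frobenius inner product. Put $\mathcal A_R(A)=RAR^\top$. For $R=W_t^+$,

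$$\|\mathcal D\mathcal A_R(A)\|_F^2=\sum_j\|E_jRAR^\top E_j\|_F^2\le\frac3m\sum_j\|E_jRA\|_F^2\le\frac3m\|A\|_F^2 .$$

For $R=W_t^-$, the same calculation applies to $\mathcal D\mathcal A_{R^\top}$, the adjoint of $\mathcal A_R\mathcal D$. In both cases, $\|\mathcal D\mathcal A_R\mathcal D\|\le\sqrt{3/m}$.

Number the layers of the group from $1$ to $L$, and expand $P$ into $2^L$ products with $R_t\in\{W_t^+,W_t^-\}$. The signs of different layers are independent, so

$$\mathrm{Av}_\sigma\|R_LS_L\cdots R_1S_1\|_F^2=\big\langle I,(\mathcal D\mathcal A_{R_L}\mathcal D)\cdots(\mathcal D\mathcal A_{R_1}\mathcal D)I\big\rangle_F\le M(3/m)^{L/2}.$$

The triangle inequality gives $\mathrm{Av}_\sigma\|P\|_F^2\le M(48/m)^{L/2}\le Mm^{-2l}=1/M$. ∎

Call these transcripts *good*. Split the product in the middle, so that $g_W(\sigma)=(\phi,\psi)$ with

$$\phi=U_{d/2}\cdots U_1\mathbf e,\qquad\psi=U_{d/2+1}^\top\cdots U_d^\top\mathbf e .$$

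Given the transcript and $\sigma$, the vectors $\phi$ and $\psi$ are independent.

**Lemma 8.** *Fix a good transcript. For every $\sigma$, the conditional law of $\phi$ can be coupled with a uniform unit vector $\phi'$ in such a way that $\mathrm{Av}_\sigma\mathbb E\|\phi-\phi'\|^2=O(M^{-9/4})$. The same holds for $\psi$.*

*Proof.* Conditionally, the sequence $x_t=U_tx_{t-1}$ has the law of the recursion

$$x_t=\widehat U_tx_{t-1}+\sqrt{1-\|\widehat U_tx_{t-1}\|^2}\;u_t,$$

where the $u_t$ are independent uniform unit vectors in $(\operatorname{ran}\widehat U_t)^\perp$. Run this recursion with the same $u_t$ from $x_0=\mathbf e$ and from an independent uniform $x_0'$. Each step has the law of a random orthogonal map applied to its input, so every $x_t'$ is uniform.

The difference $\Delta_t=x_t-x_t'$ satisfies $\Delta_t=\widehat U_t\Delta_{t-1}+\delta_tu_t$, where $\delta_t$ is the difference of the two square roots. These roots are the norms of the components of $x_{t-1}$ and $x_{t-1}'$ in $\ker\widehat U_t$. The reverse triangle inequality therefore gives

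$$|\delta_t|\le\|\Delta_t\|\le\|\Delta_{t-1}\|.$$

Consider one group and renumber its layers from $1$ to $L$. Put $a=\mathbb E\|\Delta_0\|^2$ and $P_t=\widehat U_t\cdots\widehat U_1$. The vector $u_t$ is centered and independent of the past, with covariance at most $\frac2M(I-\widehat U_t\widehat U_t^\top)$. By induction,

$$\mathbb E\,\Delta_t\Delta_t^\top\preceq P_t\,\big(\mathbb E\,\Delta_0\Delta_0^\top\big)P_t^\top+\frac{2a}MI .$$

Since $\widehat U_L$ has rank at most $n$, it follows that

$$\mathbb E\|\widehat U_L\Delta_{L-1}\|^2\le a\big(\|P_L\|^2+2n/M\big).$$

As $x_{L-1}'$ is uniform, $\|\widehat U_Lx_{L-1}'\|^2\le3/4$ except with probability at most $2ne^{-3M/(8n)}=O(M^{-3})$. When this holds, the two square roots have sum at least $1/2$, and their squares differ by at most $2\|\widehat U_L\Delta_{L-1}\|$. Thus $|\delta_L|\le4\|\widehat U_L\Delta_{L-1}\|$, and

$$\mathbb E\|\Delta_L\|^2\le17a\big(\|P_L\|^2+2n/M\big)+O(M^{-3}).$$

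The number $a$ depends only on the signs of earlier groups, and $P_L$ only on those of the current group. Lemma 7 yields

$$\mathrm{Av}_\sigma\mathbb E\|\Delta_L\|^2\le51M^{-3/4}\,\mathrm{Av}_\sigma a+O(M^{-3}).$$

Starting from $a\le4$, three groups give the claim for $\phi$. For $\psi$, use the transposed matrices of the other three groups in reverse order. ∎

**Proposition 9.** *The total variation distance between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_\sigma$, averaged over $\sigma$, is $O(M^{-1/8})$.*

*Proof.* Put $\chi(\phi,\psi)=e^{M(\phi,\psi)}/Z$. The likelihood ratio of the transcript is

$$\Lambda_\sigma=\mathbb E_0[\chi(\phi,\psi)\mid\text{transcript}],$$

and the total variation distance equals $\mathbb E_0(1-\Lambda_\sigma)^+$.

For a good transcript, take the two couplings of Lemma 8 independently. Since $e^{-s}\ge1-s$,

$$\chi(\phi,\psi)\ge\chi(\phi',\psi')\big(1-M\|\phi-\phi'\|-M\|\psi-\psi'\|\big).$$

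Averaging $\chi$ over either argument with respect to the uniform law gives one. Moreover, $\psi'$ is independent of $(\phi,\phi')$, and $\phi'$ is independent of $(\psi,\psi')$. Hence

$$\Lambda_\sigma\ge1-M\,\mathbb E\|\phi-\phi'\|-M\,\mathbb E\|\psi-\psi'\|.$$

By Lemma 8, $\mathrm{Av}_\sigma(1-\Lambda_\sigma)^+=O(M^{-1/8})$. The remaining transcripts contribute at most $8M^{-1/4}$. ∎

### 4.3. The complexity bound

**Theorem 10.** *For each $\theta\in(0,1)$, there are $c,\varepsilon_0>0$ such that*

$$n(\varepsilon,\beta,N)\ge p^{\,c\lambda}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }k\ge\lambda .$$

*This holds already for uniform $\rho$, a scalar control and any prescribed $\nu\in[0,1]$.*

*Proof.* Set

$$c_1=\min\Big\{10^{-6},\frac1{4\log(2\theta^{-48})}\Big\},\qquad l=\lfloor c_1\lambda\rfloor,\qquad m=\Big\lfloor\frac k{300\,l}\Big\rfloor .$$

For small $\varepsilon_0$, we have $l\ge8$ and $\varepsilon\le\gamma^2/2048$. Also $m\ge3000k/\lambda\ge\max\{48^2,p\}$. Finally, $md\log200+\log2\le300ml\le k$, so that $md\le N$ and Lemma 6 applies.

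Suppose an algorithm succeeds with at most $M^{1/4}/d$ operations. By Lemma 6, its output exceeds $\gamma/128$ with probability at least $2/3-o(1)$ under $\mathbb P_0$, and at most $1/3+o(1)$ under every $\mathbb P_\sigma$.

For each value of its random seed, the algorithm is a deterministic procedure with at most $M^{1/4}$ queries. By Proposition 9, the two probabilities differ by $o(1)$ on average over $\sigma$. This is a contradiction for small $\varepsilon_0$. Therefore

$$n(\varepsilon,\beta,N)\ge\frac{m^{l/4}}{48l}\ge p^{\,c\lambda}.\qquad∎$$

**Remark 1.** The operators $I-K(\xi)$ above are coercive but not self-adjoint. For $\rho$ uniform on $\{\pm1\}^N$, the bound also holds for self-adjoint problems, provided exact solves are restricted to $\xi\in\{\pm1\}^N$. Algorithm 1 respects this restriction.

To see this, replace $K$ by $(K+K^*)/2$. At a vertex $\sigma$, conjugation by $\operatorname{diag}(I,U_1,U_2U_1,\dots)$ turns the operator acting on $(y_0,\dots,y_d)$ into $J\otimes I$. Here $J$ is tridiagonal, with $1$ on the diagonal and $-\theta/2$ beside it. A solve thus costs $O(d^2)$ queries. Since $(J^{-1})_{00}\ge1$ and $(J^{-1})_{d0}\ge(\theta/2)^d$, scaling down the entries of $H$ reproduces (12) at the vertices, with $\theta/2$ in place of $\theta$. In Lemma 6, the vertex $\sigma$ alone now has probability $2^{-md}\ge1-\beta$. The rest of the proof is unchanged.

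## 5. Conclusions

For affine-parametric state equations, importance sampling reduces the number of full-order operations from linear to polylogarithmic in $1/(1-\beta)$ at fixed accuracy, including the cost of its reduced models. This requires neither a small number of parameters nor a good reduced basis for the state. At high confidence levels, the bound (2) is sharp up to the constant in the exponent among all algorithms.

Three questions remain open. First, our constants $c$ and $C$ are far apart, and the model (9) is not proposed as a practical method in its present form. Second, the hard instances are general operator equations, so the locality of a diffusion equation in two or three dimensions might allow a smaller cost. Third, we count only full-order operations. Sampling the reduced risk region by acceptance-rejection still takes about $1/(1-\beta)$ evaluations of the ROM, and it would be valuable to know when this work can be reduced too.
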